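# A Short Proof of the Characterization of Optimal Representations for Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor fitted on one domain can fail on another, and a good representation should rule this out. Ruan, Dubois and Maddison (2022) showed that, under generalized covariate shift, the best representations for this purpose are those that minimize the risk while having the same support in every domain. We prove their theorem in half a page, using one termwise inequality and no outside result. The inequality identifies the entire set of source risk minimizers, so necessity and sufficiency follow together. The proof covers stochastic encoders, countable spaces and general losses. We also show that the published statement tacitly needs a finite Bayes risk, and we determine how far its assumption on source–target pairs can be weakened.

## 1 Introduction

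Training data rarely come from the domain in which a model is used. One remedy is to encode the inputs so that every predictor that is optimal on a source domain is also optimal on the target. Ruan et al. (2022, Theorem 1) characterized these encoders in a population setting called idealized domain generalization (IDG).

Their proof passes through a data processing inequality for Bayes risks, its equality case, and a lemma on the uniqueness of optimal predictions from the representation. It then treats the two implications separately, splitting the target risk into two parts for necessity.

We replace this chain by one comparison between an arbitrary predictor and the Bayes predictor. The theorem then reduces to a fact about functions: agreeing with a given function on a set forces agreement on a superset only when the two sets are equal. In summary, this note:

- gives a short, self-contained proof of the characterization, including existence and the optimal value (Theorem 1);
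- settles the case of infinite Bayes risk, where one published implication can fail (Proposition 1);
- finds the exact condition needed on the distribution of source–target pairs (Proposition 2).

The whole proof of Theorem 1 is in Appendix B.1. It uses neither proposition.

## 2 Background: domains, encoders and risks

The setting is that of Ruan et al. (2022). Domains, inputs, labels and representations lie in countable sets $\mathcal D,\mathcal X,\mathcal Y,\mathcal Z$. Predictions lie in a set $\Gamma$ and are scored by a loss $\ell:\mathcal Y\times\Gamma\to[0,\infty]$. An *encoder* is a conditional distribution $p_{Z|X}$. It determines the joint law

$$(D_t,X,Y,Z)\sim p_{D_t}\,p_{X,Y|D_t}\,p_{Z|X},$$

where $p_{D_t}$ and $p_X$ have full support.

A *predictor* is any function $h:\mathcal Z\to\Gamma$. Its risk on domain $d$ and the best risk pooled over domains are

$$R^d_h[Y|Z]=\mathbb E[\ell(Y,h(Z))\mid D_t=d],\qquad R[Y|Z]=\inf_h\ \mathbb E_{p_{D_t}}R^{D_t}_h[Y|Z].$$

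The same definitions for functions $f:\mathcal X\to\Gamma$ give $R^d_f[Y|X]$ and the *Bayes risk* $R[Y|X]$. We write

$$S_d=\operatorname{supp}p_{Z|d},\qquad S=\operatorname{supp}p_Z=\bigcup_d S_d.$$

## 3 Optimal representations through exact predictors

### 3.1 Defining the two objectives

Let $\mathcal H^*_d=\arg\min_h R^d_h[Y|Z]$ be the set of *source minimizers* for domain $d$. Source and target are drawn from a law $p_{D_s,D_t}$ whose second marginal is $p_{D_t}$.

**Definition.** An encoder is *optimal for IDG* if it minimizes, among all encoders, the IDG risk

$$R_{\mathrm{IDG}}[Y|Z]=\mathbb E_{p_{D_s,D_t}}\Big[\sup_{h\in\mathcal H^*_{D_s}}R^{D_t}_h[Y|Z]\Big].\tag{1}$$

The second objective is risk minimization under support match:

$$\min_{p_{Z|X}}\ R[Y|Z]\quad\text{subject to}\quad S_d=S\ \text{ for all }d\in\mathcal D.\tag{2}$$

### 3.2 Characterizing their common optima

For $x\in\operatorname{supp}p_{X|d}$, let $L_d(x,\gamma)=\mathbb E[\ell(Y,\gamma)\mid X=x,D_t=d]$. The following hypotheses are those of the original theorem (see Appendix A.2).

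**Assumptions.**

- **A1** (*Losses admit optima*). For every distribution of $Y$, some $\gamma\in\Gamma$ minimizes $\mathbb E\,\ell(Y,\gamma)$.
- **A2** (*Generalized covariate shift*). There is an $f^*:\mathcal X\to\Gamma$ with $L_d(x,f^*(x))<L_d(x,\gamma)$ for all $d$, all $x\in\operatorname{supp}p_{X|d}$ and all $\gamma\ne f^*(x)$.
- **A3** (*Constant Bayes image*). For every $d$, the set $f^*(\operatorname{supp}p_{X|d})$ equals $\Gamma^*:=f^*(\mathcal X)$.
- **A4** (*Cardinalities*). $|\mathcal Z|\ge|\Gamma^*|\ge2$.
- **A5** (*Domain joint*). $p_{D_s,D_t}$ is positive on $\mathcal D\times\mathcal D$.

Averaging A2 over $(d,x)$ shows that $f^*$ attains $R[Y|X]$, so it is the Bayes predictor.

The idea is to follow the *exact* predictors, those with $h(Z)=f^*(X)$ almost surely. The pooled risk reaches the Bayes risk when *some* predictor is exact. The IDG risk reaches it when *every source minimizer* is exact. Support match is what turns the first statement into the second.

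**Theorem 1** (Ruan et al., 2022). *Assume A1–A5. Problem (2) has a solution, and every solution is optimal for IDG, with IDG risk $R[Y|X]$. Conversely, if $R[Y|X]<\infty$, then every encoder that is optimal for IDG solves (2).*

The published statement does not mention the condition $R[Y|X]<\infty$. It is automatic on finite spaces and for bounded losses (Appendix A.2). In general, it cannot be dropped.

**Proposition 1** (Infinite Bayes risk). *Assume A1–A5 and $R[Y|X]=\infty$. The converse in Theorem 1 then holds if and only if $\operatorname{supp}p_{X|d}=\mathcal X$ for all $d$. There is a task with squared loss that satisfies A1–A5 and for which the converse fails.*

Theorem 1 and Proposition 1 therefore prove the published statement for every task on which it is true.

Assumption A5 excludes the natural protocol in which source and target always differ. Our proof extends to that protocol. Form a directed graph on $\mathcal D$ with an arrow $s\to t$ whenever $p_{D_s,D_t}(s,t)>0$.

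**Proposition 2** (Source–target pairs). *Theorem 1 remains true if A5 is replaced by strong connectivity of this graph. If the graph is not strongly connected, its conclusion fails for some task with 0–1 loss satisfying A1–A4.*

## 4 Related work

**The original proof.** The only earlier proof of Theorem 1 that we know is that of Ruan et al. (2022, Appendices B.1–B.2), which takes about fifty displayed lines of calculation. We keep three of its ingredients:

- the comparison of risks term by term;
- the freedom of a source minimizer outside the source support;
- the encoder that stores $f^*(X)$, which they adapt from Dubois et al. (2020).

The difference lies in how the comparison is used. They apply it to optimal predictors, after showing that two Bayes risks are equal. That equality must then be carried from the pooled distribution to each domain, using the data processing inequality (Xu and Raginsky, 2020). We apply the comparison at the outset, to every predictor on every domain. This gives both lower bounds, both equality cases and the sets $\mathcal H^*_d$ at once. The transfer between Bayes risks, the uniqueness lemma for predictions given $z$ and given $(z,d)$, and the splitting of the target risk are no longer needed.

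**Sufficient representations.** That optimal prediction requires recovering the Bayes action is a standard idea of decision theory. For one distribution and a deterministic encoder, the existence of an exact predictor is what Sevetlidis (2026) calls Bayes sufficiency. Dubois et al. (2020) give conditions under which all empirical risk minimizers are optimal in supervised learning. Neither work characterizes the minimizers of (1).

**Conditions for domain generalization.** Ben-David et al. (2010) bound the target risk using a divergence between domains, and Johansson et al. (2019) give bounds based on supports. Vuong et al. (2025) give separate necessary conditions and sufficient conditions in a causal model. We use none of these results.

## 5 Conclusion

The characterization of optimal representations rests on one observation. Once an exact predictor exists, the source minimizers are precisely the functions that agree with it on the source support.

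The proof shares the limits of the theorem. It concerns population risks, exact optima and unrestricted predictors. In a restricted class, values on one set may determine values on a larger one, and the argument for the necessity of support match no longer applies.

## Appendix A: Preliminaries

### A.1 Notation

Put $B=R[Y|X]$ and $b_d=R^d_{f^*}[Y|X]$, so that $B=\mathbb E\,b_{D_t}$. Sums run over points of positive probability.

A predictor $h$ is *exact on $d$* if $h(z)=f^*(x)$ for all $(x,z)\in\operatorname{supp}p_{X,Z|d}$. It is *exact* if it is exact on every domain.

We compare sums in the usual way. If $u_i\ge v_i\ge0$ and $w_i>0$, then $\sum w_iu_i\ge\sum w_iv_i$. When the right side is finite, equality holds if and only if $u_i=v_i$ for all $i$.

### A.2 Assumptions

Each of A1–A5 is all or part of the assumption with the same name in Ruan et al. (2022, Appendix A.3). Our conventions on countability and full support come from their discreteness assumption.

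A bounded loss gives $B<\infty$. So do finite $\mathcal D$ and $\mathcal X$. In that case $B$ is a finite average of the numbers $L_d(x,f^*(x))$, each of which is finite by the strict inequality in A2 and $|\Gamma|\ge2$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Suppose $B<\infty$, so that every $b_d$ is finite, and fix an encoder. The pooled risk and each domain risk have minimizers: by A1, choose $h(z)$ optimally for the corresponding conditional law of $Y$, separately at each $z$ in the support.

Since $Y$ and $Z$ are independent given $(X,D_t)$, A2 gives, for every predictor $h$ and domain $d$,

$$R^d_h[Y|Z]=\sum_{x,z}p(x,z\mid d)\,L_d(x,h(z))\ \ge\ \sum_{x,z}p(x,z\mid d)\,L_d(x,f^*(x))=b_d,\tag{3}$$

with equality if and only if $h$ is exact on $d$. All domains, and by A5 all pairs of domains, have positive weight. Averaging (3) therefore gives:

- **(a)** $R[Y|Z]\ge B$, with equality if and only if some predictor is exact.
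- **(b)** $R_{\mathrm{IDG}}[Y|Z]\ge B$, with equality if and only if every member of every $\mathcal H^*_d$ is exact.

Equality in either (a) or (b) supplies an exact predictor $g$. Given such a $g$, the bound (3) is attained, so $\mathcal H^*_d$ consists of the predictors that are exact on $d$. Thus

$$\mathcal H^*_d=\{h: h=g\text{ on }S_d\},\qquad\{\text{exact predictors}\}=\{h:h=g\text{ on }S\}.$$

Since $S_d\subseteq S$ and $|\Gamma|\ge2$, the first set is contained in the second if and only if $S_d=S$. Hence, for every encoder,

$$R_{\mathrm{IDG}}[Y|Z]=B\quad\Longleftrightarrow\quad R[Y|Z]=B\ \text{ and }\ S_d=S\text{ for all }d.\tag{4}$$

Now use A4 to choose an injection $\phi:\Gamma^*\to\mathcal Z$, and take $Z=\phi(f^*(X))$. Any predictor extending $\phi^{-1}$ is exact, and A3 gives $S_d=\phi(\Gamma^*)$ for all $d$. This encoder satisfies the right side of (4), and hence also the left. By (a) and (b), both (1) and (2) therefore have the attained minimum $B$, and (4) says that they have the same minimizers.

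If $B=\infty$, the inequalities in (a) and (b) still hold, so both objectives are identically $\infty$. The encoder $\phi(f^*(X))$ is still feasible for (2), which proves all that is claimed in this case. ∎

### B.2 Proof of Proposition 1

Both objectives are identically $\infty$. The converse therefore says that every encoder matches supports.

If all input supports equal $\mathcal X$, then $S_d=\bigcup_{x\in\mathcal X}\operatorname{supp}p_{Z|x}$ does not depend on $d$, and the converse holds. Otherwise, take $d$ and $x_0\notin\operatorname{supp}p_{X|d}$. Encode $x_0$ as $z_1$ and all other inputs as some $z_0\ne z_1$. Then $z_1\in S\setminus S_d$, and the converse fails.

For the example, take $\mathcal D=\mathcal Z=\{0,1\}$ with $p_{D_s,D_t}$ uniform, $\mathcal X=\{0,1,2,\dots\}$, $\Gamma=\mathbb R$ and squared loss. Let

$$p(x\mid d)=2^{d-x-1}\quad(x\ge d),\qquad Y=(X\bmod2)+\varepsilon\,2^X,$$

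where $\varepsilon$ is an independent uniform sign and $\mathcal Y$ is the set of values of $Y$.

A1 holds: the mean is optimal when the second moment is finite, and otherwise all predictions have infinite expected loss. A5 is clear. Also

$$L_d(x,\gamma)=4^x+(\gamma-(x\bmod2))^2,$$

so A2–A4 hold with $f^*(x)=x\bmod2$. Finally, $B=\mathbb E\,4^X=\infty$, and the input $0$ is absent from domain $1$. ∎

### B.3 Proof of Proposition 2

Appendix B.1 uses A5 only to show that equality in (b), with $B<\infty$, makes every source minimizer exact. With one domain A5 is automatic, so assume there are at least two.

Equality in (b) now says that, for each arrow $s\to t$, every $h\in\mathcal H^*_s$ is exact on $t$. By (3), such an $h$ also lies in $\mathcal H^*_t$, so this step can be repeated along any directed walk. Strong connectivity gives a walk of positive length from $s$ to every domain, including $s$. Hence $h$ is exact, and the rest of the proof is unchanged.

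Suppose instead that the graph is not strongly connected. Choose a domain from which some other domain cannot be reached. Let $U$ consist of it and all domains reachable from it. Then $\emptyset\ne U\ne\mathcal D$, and no arrow leaves $U$.

Take $\mathcal X=\mathcal Z=\{0,1,2\}$, $\mathcal Y=\Gamma=\{0,1\}$, $Y=X\bmod2$ and the 0–1 loss. Let $X$ be uniform on $\{0,1\}$ in the domains of $U$, and uniform on $\{0,1,2\}$ in the others. Then A1–A4 hold.

For the encoder $Z=X$, we have $S_t\subseteq S_s$ along every arrow $s\to t$, and every member of $\mathcal H^*_s$ predicts correctly on $S_s$. The IDG risk is therefore $0$. This encoder is optimal for IDG, but its supports do not match. ∎
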